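# Learning from Local Rewards: A Short Proof Without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the number of trials that $n$ cooperating agents need in order to learn a good joint policy. The main theorem of Bagnell and Ng says that $O(\log n)$ trials suffice when local rewards are observed. We give a short proof from a variance computation, a coupling and Markov's inequality. The resulting bound does not depend on $n$ at all. The printed theorem allows an arbitrary policy class, and we show that it is false in that generality. We prove it for local policies, for every other class on which the original argument is valid, and for unrestricted planning by dynamic programming.

## 1 Introduction

In many control problems a large number of agents each affect a few neighbors, and the system is judged by their average reward. In a wireless network, for example, each transmitter interferes only with those nearby, while the operator cares about mean throughput. Bagnell and Ng [2] showed that a learner who sees only the *global* reward needs $\tilde\Omega(n)$ trials. Their main result (Theorem 4.3 of [2]) is that a learner who sees the *local* rewards can fit a model from $O(\log n)$ trials and plan in it.

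Their proof, the only one we know, first makes every table of every agent accurate, using two rounds of Hoeffding and union bounds. It then bounds the variation of the value function, passes through $n+1$ hybrid Bellman operators, and cites a theorem on the propagation of backup errors.

Most of this can be avoided. We run the true and estimated systems side by side and count the agents on which they disagree. Each modeling mistake reaches a bounded number of agents, so the loss is controlled by the *average* error of the agents' tables. One second moment controls that average. The logarithm came from requiring all agents to be accurate at once, and it disappears with that requirement.

The ingredients have precedents. Comparing a policy's value in two nearby models is the simulation lemma of Kearns and Singh [6], given for factored models by Kearns and Koller [5]. Lobel and Parr [8] sharpen it by tracking the probability mass that the two models share. The coupling we use is standard [7]. The limited spread of influence is the central observation of [2], and it also underlies the decay property of Qu et al. [10]. Su and Wu [11] average per-agent errors to obtain a bound free of the number of agents when the agents solve independent subtasks. Our contribution is a short argument for interacting agents, together with a correction to the statement.

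**The correction.** The proof in [2] asserts that every policy has a value function of bounded variation. This can fail when actions depend on distant agents, and the printed theorem fails with it (Proposition 5.1). Some restriction is therefore necessary. Section 4 gives the complete proof for policies in which each agent looks at its own neighborhood. Section 5 extends it in a few lines to all policies for which the assertion of [2] holds, and to the unrestricted optimal policy. Section 3, which is independent of the rest, shortens the proof of the lower bound.

## 2 Preliminaries

We use the model of [2]. The $n$ agents are the vertices of a known undirected graph. The set $\mathrm{neigh}(i)$ consists of $i$ and its neighbors and has size at most $B$. Each agent has a finite state set $S$ and a finite action set $A$. The **configuration** of agent $i$ is the pair $(s^{(\mathrm{neigh}(i))},a^{(i)})$. Given the joint state and action, the agents move independently, each according to a table indexed by its configuration:

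$$p(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^n p_i\big(s_{t+1}^{(i)}\mid s_t^{(\mathrm{neigh}(i))},a_t^{(i)}\big).$$

Agent $i$ has a local reward $R_i(s^{(i)},a^{(i)})\in[0,1]$. The observed reward may be a $[0,1]$-valued random variable with this conditional mean. The global reward is $R=\frac1n\sum_i R_i$.

A policy maps joint states to joint actions, and we allow it to depend on time. It is **local** if the action of each agent $i$ depends on the state only through $s^{(\mathrm{neigh}(i))}$. Its utility in the Markov decision process (MDP) $M$ is

$$U_M(\pi)=\mathrm E\sum_{t=1}^T R(s_t,a_t),\qquad s_1\sim\mathcal D.$$

A trial is an independent run of $T$ steps. As in [2], every executed action supplies a sample of the local rewards and of the next state. Logarithms are natural, and we do not optimize the dependence on parameters other than $n$.

## 3 Hardness with global rewards

For $w\in\{0,1\}^n$, let $M_w$ have one state, $T=1$ and $A=\{0,1\}$. Agent $i$ earns 1 if it plays $w_i$ and 0 otherwise, so the optimal utility is 1. The following implies Theorem 3.1 of [2], whose bound is $(0.32n+\log\frac14)/\log(n+1)$.

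**Theorem 3.1:** *Let $0<\epsilon<0.05$. Suppose a possibly randomized algorithm sees only the global rewards of $m$ trials, and its output has expected utility at least $1-\epsilon$ on every $M_w$. Then $m\ge 0.35\,n/\log(n+1)$.*

**Proof.** Draw $w$ uniformly and let $d$ be its Hamming distance from the output, so that $\mathrm E d\le\epsilon n$. Each reward takes one of $n+1$ values. Once the algorithm's coins are fixed, its output therefore lies in a list of at most $(n+1)^m$ vectors that does not depend on $w$. Any fixed vector $a$ has $\mathrm E\,3^{-\mathrm{dist}(a,w)}=(2/3)^n$. Summing over the list, averaging over the coins and using Jensen's inequality gives

$$3^{-\epsilon n}\le \mathrm E\,3^{-d}\le (n+1)^m(2/3)^n.$$

Take logarithms, and note that $\log\frac32-0.05\log3>0.35$. $\square$

The count of possible outputs is that of [2], and is familiar from coin weighing [3]. The exponential moment lets us treat deterministic and randomized algorithms together.

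## 4 Learning from local rewards

**Definition.** A possibly randomized policy is a **$(\rho,\nu)$-exploration policy** if, for each agent and each of its configurations, a trial visits that configuration with probability at least $q=\nu\rho^B$.

We run such a policy for $m$ trials and form the maximum likelihood model $\hat M$ of [2]. Each table entry, whether a transition probability or a reward, is estimated by the average of the relevant observations. Where there are none, the transition is taken to be uniform and the reward to be zero. As in [2], the two models share the initial distribution $\mathcal D$.[^1]

Let $e_i$ be the largest absolute error among the entries of agent $i$, and let $\bar e=\frac1n\sum_i e_i$.

**Lemma 4.1:** $\ \mathrm E\,\bar e^{\,2}\le 8|S|T^2/(mq^2)$.

**Proof.** Fix an entry $\theta$, with estimate $\hat\theta$ based on $N$ observations. Put $\mu=\mathrm EN\ge mq$. Let $Z=N(\hat\theta-\theta)$, which is the sum of the deviations of the observations from $\theta$. Since $|\hat\theta-\theta|\le1$, we have, even when $N=0$,

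$$\mu\,|\hat\theta-\theta|=\big|Z+(\mu-N)(\hat\theta-\theta)\big|\le |Z|+|N-\mu|. \tag{1}$$

Whether a step supplies an observation is decided before that observation is drawn, so $\mathrm EZ=0$. A trial with $k\le T$ observations contributes $k$ to $N$ and at most $k$ in absolute value to $Z$. Both contributions have variance at most $\mathrm Ek^2\le T\,\mathrm Ek$. The trials are independent, so $Z$ and $N$ each have variance at most $T\mu$. By (1),

$$\mathrm E(\hat\theta-\theta)^2\le 4T/\mu\le 4T/(mq).$$

An agent's visit probabilities sum to at most $T$, so it has at most $T/q$ configurations, and hence at most $2|S|T/q$ entries. Summing over them gives $\mathrm Ee_i^2\le 8|S|T^2/(mq^2)$. Finally, $\bar e^{\,2}\le\frac1n\sum_ie_i^2$. $\square$

**Definition.** Let $r=r(T)$ be the largest number of agents within graph distance $T$ of any one agent.

Two distributions $p,p'$ on $S$ can be sampled together by putting mass $\min(p(y),p'(y))$ on each pair $(y,y)$ and matching the remaining mass arbitrarily. We call this a **coupled draw**. The two samples differ with probability $\sum_y(p(y)-p'(y))^+\le|S|\max_y|p(y)-p'(y)|$.

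**Theorem 4.2:** *Let $\epsilon,\delta>0$, let $\Pi$ be any class of local policies, and let $\hat\pi$ maximize $U_{\hat M}$ over $\Pi$. If the number of exploration trials satisfies*

$$m\ \ge\ \frac{32\,|S|^3\,T^6\,r(T)^2}{(\nu\rho^B)^2\,\epsilon^2\,\delta},$$

*then with probability at least $1-\delta$ we have $U_M(\hat\pi)\ge\max_{\pi\in\Pi}U_M(\pi)-\epsilon$.*

The bound stated in [2] is $\log n$ times an unspecified polynomial in $1/\epsilon$, $1/\delta$, $|S|$, $|A|$, $1/(\nu\rho^B)$, $B$, $T$ and $r(T)$.[^2]

**Proof.** Fix the data and a local policy $\pi$. Run $\pi$ in $M$ and in $\hat M$ from the same initial state. At each step, move each agent in the two runs by an independent coupled draw. Call an agent *faulty* if at some step it has the same configuration in both runs but moves to different states. There are $T-1$ moves, so agent $i$ is faulty with probability at most $(T-1)|S|e_i$.

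If an agent's configurations differ at time $t$, then some faulty agent lies within distance $t-1$ of it. Indeed, no configurations differ at time 1. If those of $i$ differ at time $t+1$, then because $\pi$ is local, some $j\in\mathrm{neigh}(i)$ has different states at time $t+1$. Either $j$ is faulty, or its configurations differed at time $t$ and induction applies.

So each faulty agent accounts for at most $r$ agents whose configurations ever differ. If both runs are scored with the true rewards, each of these agents changes the total by at most $T/n$. Rescoring the second run with the estimated rewards changes its total by at most $T\bar e$. Hence

$$|U_M(\pi)-U_{\hat M}(\pi)|\ \le\ \frac{Tr}{n}\sum_i (T-1)|S|e_i+T\bar e\ \le\ \Delta:=|S|T^2r\,\bar e. \tag{2}$$

The quantity $\Delta$ does not depend on $\pi$. If $\pi^*$ is the best policy in $\Pi$ for $M$, then

$$U_M(\hat\pi)\ge U_{\hat M}(\hat\pi)-\Delta\ge U_{\hat M}(\pi^*)-\Delta\ge U_M(\pi^*)-2\Delta.$$

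By Markov's inequality and Lemma 4.1, $P(2\Delta>\epsilon)\le 4\,\mathrm E\Delta^2/\epsilon^2\le\delta$. $\square$

## 5 Policies that see the whole state

We first show that the theorem cannot hold for an arbitrary class $\Pi$, with or without a factor of $\log n$.

**Proposition 5.1:** *Let $n\ge4000$ be a multiple of 4. There are an MDP with $|S|=|A|=T=2$ and $B=r=1$, a $(\frac12,\frac12)$-exploration policy, and a class $\Pi$ with the following property. Whenever $20\le m\le n/200$, with probability at least $0.8$ every maximizer $\hat\pi$ of $U_{\hat M}$ over $\Pi$ has $U_M(\hat\pi)<\max_{\pi\in\Pi}U_M(\pi)-0.4$.*

**Proof.** Take a graph with no edges, $S=A=\{0,1\}$ and $R_i(s,a)=a$. The initial states are independent and uniform. From any configuration, an agent moves to state 1 with probability $8/n$. Explore with uniformly random actions.

The class contains a policy $\pi_0$ in which a fixed quarter of the agents play 1 and the rest play 0. It also contains a policy $\pi_H$ for each set $H$ of $n/2$ agents. Under $\pi_H$, everyone plays 1 if all of $H$ is in state 0, and everyone plays 0 otherwise. Then

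$$U_{\hat M}(\pi_0)\le U_M(\pi_0)=\tfrac12,\qquad U_M(\pi_H)=2^{-n/2}+(1-8/n)^{n/2}<0.1.$$

Call an agent *misleading* if the data contain all four of its configurations but no move to state 1. An agent fails to be misleading with probability at most $4(3/4)^m+16m/n<0.1$. By Markov's inequality, with probability at least $0.8$ more than half of the agents are misleading.

In that case choose $H$ among them. In $\hat M$, all of $H$ is certainly in state 0 at time 2, so under $\pi_H$ every misleading agent earns 1 at that time. Thus $U_{\hat M}(\pi_H)>\frac12$, and $\pi_0$ is not a maximizer. $\square$

**Definition.** Let $V_t(s)$ be a policy's expected reward over steps $t,\dots,T$ when $s_t=s$. The policy has **bounded variation** in the given MDP if changing one agent's state changes each $V_t$ by at most $Tr/n$.

This is the property that [2] asserts for all policies. Under $\pi_H$, a single agent can change $V_2$ by 1. Part (a) below covers every class for which the assertion is true. Part (b) shows that the learner can compete with any class at all, provided its output need not belong to that class.

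**Theorem 5.2:** *Theorem 4.2 holds, with the same $m$, in each of the following cases.*

*(a) Every policy in $\Pi$ has bounded variation in at least one of $M$ and $\hat M$.*

*(b) $\Pi$ is the class of all policies, and $\hat\pi$ is computed by backward induction in $\hat M$.*

**Proof.** (a) Only (2) needs to be checked. The argument is symmetric in the two models, so suppose that $\pi$ has bounded variation in $M$, with values $V_t$ and $V_{T+1}=0$. Run $\pi$ in $\hat M$. Alongside each $s_{t+1}$, use coupled draws to sample a successor $s'_{t+1}$ of $(s_t,a_t)$ under $M$. Summing the identity $\mathrm EV_t(s_t)=\mathrm E[R(s_t,a_t)+V_{t+1}(s'_{t+1})]$ over $t$ gives

$$U_M(\pi)-U_{\hat M}(\pi)=\sum_{t=1}^T\mathrm E\big[(R-\hat R)(s_t,a_t)\big]+\sum_{t=2}^T\mathrm E\big[V_t(s_t')-V_t(s_t)\big].$$

The states $s_t$ and $s'_t$ differ in at most $n|S|\bar e$ agents in expectation, and each such agent costs at most $Tr/n$. The right side is therefore at most $T\bar e+(T-1)Tr|S|\bar e\le\Delta$ in absolute value.

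(b) The end of the proof of Theorem 4.2 uses (2) only for $\hat\pi$ and $\pi^*$, and we may take $\pi^*$ from backward induction in $M$. By the proof of (a), it suffices to show that the optimal values $V_t^*$ of each model have bounded variation.

Write $J_k$ for the set of agents within distance $k$ of a set $J$. We claim that if $s$ and $s'$ agree outside $J$, then

$$|V_t^*(s)-V_t^*(s')|\le (T-t+1)\,|J_{T-t}|/n.$$

Apply the same joint action to both states. The rewards differ by at most $|J|/n$, and the successors can be drawn so that they agree outside $J_1$. By downward induction on $t$, their values differ by at most $(T-t)|J_{T-t}|/n$; for $t=T$ both values are zero. Adding these bounds and maximizing over the action proves the claim. Now take $J$ to be a single agent. $\square$

Part (a) is the usual simulation argument for Lipschitz value functions (compare [1]), here with the Hamming distance.

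## Footnotes

[^1]: Theorem 4.2 also holds, with a larger polynomial, if $\hat M$ uses the empirical initial distribution $\hat{\mathcal D}$. Let $v_i^\pi(s)\in[0,T]$ be agent $i$'s expected total reward in $M$ from $s$. Starting both runs from $\hat{\mathcal D}$ adds the term $\frac1n\sum_i g_i$ to (2), where $g_i=\max_{\pi\in\Pi}|\mathrm E_{\hat{\mathcal D}}v_i^\pi-\mathrm E_{\mathcal D}v_i^\pi|$. Only the decision rules within distance $T$ of $i$ affect $v_i^\pi$, so there are at most $L=|A|^{rT^2/q}$ such functions. Hoeffding's inequality [4] and a union bound give $P(g_i^2>y)\le2L\exp(-2my/T^2)$. Integrating gives $\mathrm Eg_i^2\le T^2(1+\log 2L)/(2m)$, which is free of $n$, and Markov's inequality applies as before.

[^2]: The dependence on $\delta$ can be made logarithmic. Define $W\ge\bar e$ in the same way as $\bar e$, with each entry's error replaced by its bound $(|Z|+|N-\mu|)/\mu$. The proof of Lemma 4.1 gives $\mathrm EW^2\le8|S|T^2/(mq^2)$, and replacing one trial changes $W$ by at most $c=2T/(mq)$. McDiarmid's inequality [9] says that such a function of $m$ independent trials satisfies $W\le\mathrm EW+c\sqrt{(m/2)\log(1/\delta)}$ with probability at least $1-\delta$. So $m\ge16|S|^2T^6r^2\big(4|S|+\log(1/\delta)\big)/(q\epsilon)^2$ also suffices.
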